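# The Minimax Regret of General Adversarial Bandits with Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandit problems with arbitrary reward structure and arbitrary side observations, in which an attacker sees each action and may replace the feedback in $\Phi$ of the $T$ rounds. Nearly tight regret bounds were known for independent arms and for linear rewards. Our first result characterizes the minimax regret of every such problem, for every known budget, up to logarithmic factors and an additive $\sqrt T+\Phi$. The regret is determined by the strongest *decoy*: a random sequence of apparent environments that conceals a winning arm from every cheap inspection. A single algorithm, `BetRb`, attains this value. Our second result shows that the randomness of the decoy is essential. We construct a bandit problem whose regret is $\widetilde O(\sqrt T)$ without the attacker and $\widetilde\Theta(\sqrt{T\Phi})$ with it, although any polynomial number of reference sequences yields only decoys of strength $\widetilde O(\sqrt T+\Phi)$. Thus the single reference model behind the general theory of uncorrupted bandits cannot account for the cost of corruption.

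## 1 Introduction

In a non-stochastic bandit problem [2], a learner repeatedly selects an action, receives partial feedback, and competes with the best fixed action on an arbitrary reward sequence. Yang et al. [1] added a *targeted* attacker, who alters the feedback after seeing the action. Their algorithm `ExpRb` has regret $\widetilde O(\sqrt{KT}+K\Phi)$ for $K$ arms and a known budget $\Phi$. They call an algorithm $\Phi$-*robust* if its regret is $\widetilde O(\sqrt T+\Phi)$. Robust algorithms have since been found for linear rewards [10, 11].

Applications usually have too many arms to treat separately, and their structure need not be linear. In routing under denial-of-service attacks, the motivating example of [1], one probe may show that a whole family of paths is congested. Which paths can be ruled out then depends on what the learner chose to probe earlier. This leads to a general question: *which adversarial bandit problems admit a robust algorithm, and what does corruption cost in the others?*

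Without an attacker, the corresponding question is answered by the decision-estimation coefficient (DEC) [12–15], which examines one reference model at a time. We answer it in the presence of the attacker, and show that the answer must take a different form. Table 1 compares the results, and §A reviews the literature.

Table 1: Earlier results and this work, with logarithmic factors omitted

| Reference | Problem class | Adversarial rewards | Targeted attacker with a budget | Regret |
| --- | --- | --- | --- | --- |
| Yang et al. [1] | $K$ arms | ✓ | ✓ | $\sqrt{KT}+K\Phi$ |
| Liu et al. [10] | linear | ✓ | ✓ | $\sqrt{d^3T}+d\Phi$ |
| Di and Gu [11] | linear | ✓ | ✓ | $d\sqrt T+d\Phi$ |
| Ye et al. [8] | bounded eluder dimension | | ✓ | upper bound |
| Foster et al. [13], Chen and Rakhlin [15] | arbitrary | ✓ | | bounds through the DEC |
| **This work** | arbitrary | ✓ | ✓ | matching bounds through decoys |

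### 1.1 The Corruption Model

The learner knows a class of models, each of which specifies the feedback of every action. An adversary picks a model from the class in each round. The attacker sees the action and its feedback, and may substitute other feedback at most $\Phi$ times. We assume no linearity, symmetry or growth condition. The learner knows $\Phi$, since robustness without this knowledge fails already for two arms [1, 9].

### 1.2 Summary of Contributions

We introduce the *vulnerability* $\mathsf V(T,\Phi)$ of a problem and prove that the minimax regret $\mathsf R(T,\Phi)$ satisfies

$$\mathsf R(T,\Phi)+\sqrt T+\Phi=\widetilde\Theta\big(\mathsf V(T,\Phi)+\sqrt T+\Phi\big).$$

The hidden factors are polylogarithmic in $T$ and logarithmic in the number of comparators. Regret is measured at its worst time within the horizon.

#### 1.2.1 Vulnerability and Regret Lower Bound

Theorem 2 shows that every decoy forces regret, even when the adversary is oblivious. Theorem 3 shows that a strong decoy may need exponentially many apparent sequences. The example has plain reward feedback, exactly as in [1].

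#### 1.2.2 Robust Algorithm Design and Regret Analysis

`BetRb` forecasts the current model, explores just enough to check the forecast, and chooses its forecasts so that no bounded bet against them succeeds. Theorem 4 shows that it matches the lower bound, with high probability and against adaptive adversaries. As an application, Corollary 6 gives the cost of corruption for bandits with expert advice.

## 2 Preliminaries and Problem Statement

### 2.1 Adversarial Bandits with General Feedback

Let $\mathcal X$ and $\mathcal O$ be finite sets of actions and observations. An observation $o$ determines a reward $\rho(o)\in[0,1]$ and may carry other information. A *model* $M$ assigns to each action $x$ a distribution $M(x)$ on $\mathcal O$, with mean reward $r_M(x)$. Write

$$r_M^*=\max_x r_M(x),\qquad \Delta_M(x)=r_M^*-r_M(x).$$

Both $r_M$ and $\Delta_M$ extend linearly to distributions over actions. An action is *greedy* if its gap $\Delta_M(x)$ is zero.

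A *problem* consists of a compact convex set $\mathcal M$ of models and a set $\Pi\subseteq\mathcal X$ of $N$ comparators. Convexity expresses that the adversary may randomize. The setting covers structured bandits, semi-bandits, and feedback graphs with self-loops. It also covers contextual problems, where an action is a map from contexts to arms.

### 2.2 Adversarial Bandits with Corruptions

Fix integers $T\ge2$ and $0\le\Phi\le T$. In round $t$, the adversary selects $M_t^\circ\in\mathcal M$, the learner selects $x_t$, and $o_t\sim M^\circ_t(x_t)$ is drawn. The attacker sees the history, $x_t$ and $o_t$, and gives the learner $\tilde o_t\in\mathcal O$. It must have $\tilde o_t=o_t$ in all but $\Phi$ rounds. Define

$$\mathrm{REGRET}=\max_{0\le n\le T}\ \max_{\pi\in\Pi}\ \sum_{t=1}^n\big(r_{M^\circ_t}(\pi)-r_{M^\circ_t}(x_t)\big).\tag{1}$$

Let $\mathsf R(T,\Phi)$ be the minimax value of $\mathbb E[\mathrm{REGRET}]$ against oblivious adversaries and all such attackers.

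**Remark 2.1** *Upper bounds on (1) imply upper bounds on the usual regret at time $T$. Counting corrupted rewards changes the learner's return by at most $\Phi$. Our general lower bound uses the maximum over $n$, while the lower bound of Theorem 3 also holds at time $T$.*

**Remark 2.2** *In [1], $\Phi$ bounds the total magnitude of the changes to rewards in $[0,1]$. If the learner randomly rounds each reward to a bit, such an attacker changes at most $2\Phi+\ln T$ bits with probability $1-1/T$. Our upper bound for the rounded problem therefore applies to that budget too.*

### 2.3 Decoys and Plans

Put $b=1/(\Phi+1)$ and $U=\sqrt T+\Phi+1$. For distributions $P,Q$ on $\mathcal O$, define

$$D(P,Q)=\max_{g:\mathcal O\to[-b,b]}\big\{\mathbb E_P[g-g^2]-\mathbb E_Q[g+g^2]\big\}.\tag{2}$$

This measures the evidence that one observation provides through a test too small for the attacker to exploit. It is nonnegative, symmetric, and convex in $P$. Taking $g=\pm\rho/U$ gives

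$$|\mathbb E_P\rho-\mathbb E_Q\rho|\le U\,D(P,Q)+2/U.\tag{3}$$

Over $T$ rounds, the last term sums to at most $2U$.

A *scenario* is a tuple $(n,\pi,M_{1:n},M'_{1:n})$ with $1\le n\le T$, $\pi\in\Pi$, and all models in $\mathcal M$. We call $M_{1:n}$ its *apparent* sequence and $M'_{1:n}$ its *true* sequence. Write $D_t(x)=D(M'_t(x),M_t(x))$. The *gain* of the scenario is

$$\Gamma=\sum_{t\le n}\big(r_{M'_t}(\pi)-r^*_{M_t}\big).$$

**Definition 1** *A decoy of strength $R>0$ is a finitely supported random scenario such that $\Gamma\ge R$ always and*

$$\mathbb E\sum_{t\le n}\max_{x\in\mathcal X}\Big\{\mathbb E\big[D_t(x)\mid M_{1:t},\,n\ge t\big]-\frac{\Delta_{M_t}(x)}{R}\Big\}<1.\tag{4}$$

*The vulnerability $\mathsf V(T,\Phi)$ is the supremum of the strengths of all decoys, or zero if there is none.*

In a decoy, some comparator secretly beats the apparent round-by-round optimum by $R$. Condition (4) says that each unit of evidence beyond the first costs at least $R$ in apparent reward, on average. This holds even for a learner that is told the apparent models up to the present round.

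The dual object is a *plan*, a family of maps $p_t:\mathcal M^t\to\{\text{distributions on }\mathcal X\}$. On a scenario it plays $p_t=p_t(M_{1:t})$, and has *cost* and *evidence*

$$C=\sum_{t\le n}\Delta_{M_t}(p_t),\qquad I=\sum_{t\le n}\mathbb E_{x\sim p_t}D_t(x).$$

It is an $(R,\beta)$-*plan* if every scenario has $C\le R$, and every scenario with $I<\beta$ has $\Gamma\le R$.

**Lemma 1** *(a) If an $(R,2)$-plan exists, then $\mathsf V\le R$. (b) For every $\beta\ge1$, there is an $(R,\beta)$-plan with $R=O\big(\beta(\mathsf V\log T+\sqrt T)\big)$.*

The proof is in §B.

## 3 Vulnerability and Regret Lower Bound

**Theorem 2** *For every problem,*

$$\mathsf V(T,\Phi)\le O(\log^3T)\cdot\big(\mathsf R(T,\Phi)+\sqrt T+\Phi\big).$$

The difficulty is that apparent cost is not regret. A learner may fall far behind the round-by-round optimum, and collect much evidence, while keeping up with every fixed comparator.

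The proof in §C turns this around. When a low-regret learner has lost $H$ against the apparent optimum, every comparator has lost nearly $H$ in every scenario that the learner cannot rule out. We use this lead to restart the learner on half as many rounds. After $O(\log T)$ restarts, no further checking is needed. This produces a cheap plan, and Lemma 1(a) applies.

Standard lower bounds compare alternatives with one reference. The reference is a constant model for the DEC and the Graves–Lai bound [12, 17], and a fixed sequence in eluder-type constructions [22, 23]. Independent randomization across rounds gives nothing more, because $\mathcal M$ is convex. The next theorem shows that Definition 1 cannot be restricted in this way.

**Theorem 3** *For every $T$, there are $K=T^{O(\log T)}$ arms and a set of reward vectors in $\{0,\,0.5,\,0.52\}^K$ with the following properties. The adversary may use any distribution on this set, and the learner observes only its reward and competes with all arms.*

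*(a) $\mathsf R(T,0)=\widetilde O(\sqrt T)$, and $\mathsf R(T,\Phi)=\widetilde\Theta(\sqrt{T\Phi})$ for $1\le\Phi\le T$.*

*(b) Every decoy whose apparent sequences are prefixes of $s$ fixed sequences has strength $O\big((\sqrt T+\Phi)\log^3T\cdot\log 2s\big)$.*

For $\Phi\approx\sqrt T$, the regret is about $T^{3/4}$. Polynomially many reference sequences reveal only about $T^{1/2}$, and a decoy that reveals the true rate needs $\exp(\widetilde\Omega(T^{1/4}))$ of them.

In the construction (§D), some arms act as probes that can discredit whole groups of other arms, but only before those groups become relevant. If the apparent sequence is known in advance, it suffices to watch $O(\log^2T)$ arms. A learner that cannot predict which group comes next must pay about $\Phi$ for each new candidate.

## 4 The `BetRb` Algorithm

Set $B=16\ln(8NT)$ and fix an $(R,B)$-plan from Lemma 1(b). In each round, `BetRb` draws a forecast $M_t\in\mathcal M$ and follows the plan with its own forecasts as the apparent sequence. The forecasts need not be accurate. They only have to pass a small family of tests.

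### 4.1 Robust Tests and Intuitions

Consider round $t$ and a candidate forecast $M$, and let $p^M=p_t(M_{1:t-1},M)$. Write $\mathbb E_{p,M'}$ for expectation over $x\sim p$ and $o\sim M'(x)$. For $g:\mathcal X\times\mathcal O\to[-b,b]$, put

$$F_t^M(M',g)=\mathbb E_{p^M,M'}[g-g^2]-\mathbb E_{p^M,M}[g+g^2].$$

For $\pi\in\Pi$ and $\lambda\ge0$, define

$$\alpha_t^M(\pi,\lambda)=\max_{M'\in\mathcal M}\Big\{r_{M'}(\pi)-r^*_M-\lambda\,\mathbb E_{x\sim p^M}D\big(M'(x),M(x)\big)\Big\}.$$

The expected divergence here equals $\max_gF_t^M(M',g)$. Moreover, $F_t^M$ is affine in $M'$ and concave in $g$. By the minimax theorem, a single function $g^M_{t,\pi,\lambda}$ satisfies

$$r_{M'}(\pi)-r^*_M\le\alpha_t^M(\pi,\lambda)+\lambda F_t^M\big(M',g^M_{t,\pi,\lambda}\big)\quad\text{for all }M'\in\mathcal M.\tag{5}$$

We use one test $i=(\pi,\lambda)$ for each $\pi\in\Pi$ and each $\lambda\in\Lambda=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. One further test, with $g=-\rho/U$, checks the learner's own reward. There are at most $4NT$ tests.

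Each test bets against the forecast, multiplying its wealth by

$$e^M_{t,i}(x,o)=\exp\big(g(x,o)-\mathbb E_{p^M,M}[g+g^2]\big),\qquad g=g^M_{t,i}.$$

A corrupted round changes this factor by at most $e^{2b}$. The entire attack therefore changes a test's wealth by at most $e^2$.

**Algorithm 1** The `BetRb` Algorithm

1. **Initialization:** set $w_i=1$ for every test $i$.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Find a finitely supported distribution $\nu_t$ on $\mathcal M$ such that, for all $M'\in\mathcal M$,
$$\mathbb E_{M\sim\nu_t}\,\mathbb E_{p^M,M'}\sum_iw_i\,e^M_{t,i}\le\Big(1+\frac1T\Big)\sum_iw_i.\tag{6}$$
4. &emsp;Draw $M_t\sim\nu_t$, play $x_t\sim p^{M_t}$, and observe $\tilde o_t$.
5. &emsp;Update $w_i\leftarrow w_i\,e^{M_t}_{t,i}(x_t,\tilde o_t)$ for every $i$.
6. **end for**

Line 3 is always feasible. Let $\varphi_M(M')=\mathbb E_{p^M,M'}\sum_iw_ie^M_{t,i}/\sum_iw_i$, which is affine in $M'$. Since $e^g\le1+g+g^2$ for $|g|\le1$, we have $\varphi_M(M)\le1$. The open sets $\{\varphi_M<1+1/T\}$ thus cover $\mathcal M$. The minimax theorem, applied to a finite subcover, gives $\nu_t$. This step is an instance of defensive forecasting [19].

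## 5 Regret Analysis

### 5.1 Summary and Highlights of the Results

**Theorem 4** *For every problem, every adaptive adversary and every attacker with budget $\Phi$, `BetRb` satisfies*

$$\mathrm{REGRET}=O\Big(\log(NT)\,\big(\mathsf V(T,\Phi)\log T+\sqrt T+\Phi\big)\Big)$$

*with probability at least $1-3/T$, and hence in expectation.*

Together with Theorem 2, this gives the characterization.

**Corollary 5 (Robust problems)** *For every problem, $\mathsf R+\sqrt T+\Phi$ and $\mathsf V+\sqrt T+\Phi$ agree up to a factor $O(\log^3T+\log T\log N)$. In particular, a family of problems with $\log N=\mathrm{polylog}(T)$ admits regret $\widetilde O(\sqrt T+\Phi)$ if and only if all its decoys have strength $\widetilde O(\sqrt T+\Phi)$.*

Bounding $\mathsf V$ from above is a deterministic exercise, since a plan sees the current apparent model. We illustrate this with bandits with expert advice [2]. There are $K$ arms with adversarial binary rewards, adversarial contexts from a finite set, and $N$ known experts mapping contexts to arms.

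A *ladder* is a sequence $(c_i,k_i,\pi_i)$ of contexts, arms and experts such that $\pi_i(c_i)=k_i$ and $\pi_j(c_i)\ne k_i$ for all $j>i$. Let $d_\Pi$ be the length of the longest ladder. This is a variant of the policy eluder dimension [23].

**Corollary 6 (Expert advice)** *For $1\le\Phi\le T$,*

$$\Omega\big(\min\{(d_\Pi-1)\Phi,\sqrt{T\Phi}\}\big)\le\mathsf R(T,\Phi)\le\widetilde O\big(\sqrt{KT}+d_\Pi\Phi\big).$$

The proof is in §F. For constant experts, $d_\Pi=K$, which recovers the rate of `ExpRb`. For $N\ge T$ distinct threshold experts on two arms, $d_\Pi\ge N-1$, so no robust algorithm exists across all budgets.

### 5.2 Regret Analysis of `BetRb`

The following lemma, proved in §E, says that the forecasts pass all the tests.

**Lemma 7** *With probability at least $1-2/T$, every test $i$ and every $n\le T$ satisfy*

$$\sum_{t\le n}F_t^{M_t}\big(M^\circ_t,g^{M_t}_{t,i}\big)\le B/4.$$

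**Proof of Theorem 4.** Work on the event of Lemma 7, fix $n$ and $\pi$, and write $p_t=p^{M_t}$. The regret in round $t$ equals

$$\big[r_{M_t^\circ}(\pi)-r^*_{M_t}\big]+\Delta_{M_t}(p_t)+\big[r_{M_t}(p_t)-r_{M_t^\circ}(p_t)\big]+\big[r_{M_t^\circ}(p_t)-r_{M_t^\circ}(x_t)\big].$$

The second terms sum to at most $R$. The test $g=-\rho/U$ bounds the sum of the third terms by $UB/4+2U$. By the maximal Azuma inequality, with probability $1-1/T$ all partial sums of the fourth terms are at most $\sqrt{2T\ln T}$.

It remains to bound the first terms. Hold the realized forecasts fixed, and let $\psi(y)$ be the largest gain over true sequences $M'_{1:n}$ with evidence at most $y$. The gain is affine and the evidence is convex in $M'_{1:n}$. Hence $\psi$ is concave and nondecreasing on $[0,\infty)$. Also $|\psi|\le T$ and $\psi(B/2)\le R$.

Let $\lambda^*$ be a supergradient of $\psi$ at $B/2$, so that $0\le\lambda^*\le4T/B\le T$. Every true sequence satisfies $\Gamma-\lambda^*I\le R-\lambda^*B/2$. Maximizing separately in each round gives

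$$\sum_{t\le n}\alpha_t^{M_t}(\pi,\lambda^*)\le R-\lambda^*B/2.$$

Choose $\lambda\in\Lambda$ with $\lambda^*\le\lambda\le2\lambda^*+1$. Since $\alpha$ is nonincreasing in $\lambda$, (5) and Lemma 7 bound the sum of the first terms by

$$R-\lambda^*B/2+\lambda B/4\le R+B/4.$$

The regret is thus at most $2R+O(BU)$, and Lemma 1(b) bounds $R$. $\square$

## 6 Concluding Remarks

Decoys determine the cost of a targeted attacker in every adversarial bandit problem, up to the factors in Corollary 5. Unlike the references that suffice without an attacker, they may have to unfold randomly over time.

`BetRb` is not computationally efficient in general, and its logarithmic factors are larger than those of specialized algorithms [1, 11]. Problems with unobserved rewards, and sharp rates below $\sqrt T+\Phi$, are outside our results.

## 7 Broader Impacts

This work is theoretical. It may help designers decide whether a feedback mechanism can be protected against manipulation. Theorem 3 cautions that checking a system against a short list of traffic patterns can greatly understate its vulnerability.

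# Supplementary Material

## A Related Work

### A.1 Bandits with Corruptions

Corruptions fixed before the action is drawn were studied for stochastic rewards in [3, 4]. Targeted attacks appear in [5], and defenses for stochastic rewards in [6–9]. For adversarial rewards, the closest results are [1, 10, 11], which treat independent arms and linear classes. Our exploration rates in §D and §F follow a principle of `ExpRb`: an arm may be checked less often once it has a deficit that covers the attacker's larger influence on its estimate.

### A.2 General Complexity Measures

The DEC [12, 14], its adversarial version [13], and exploration by optimization [16] treat general problems without a budgeted attacker. Chen and Rakhlin [15] also treat Huber contamination, where each observation is altered with a fixed probability. Our attacker can instead concentrate its budget on rare actions.

Plans are a sequential, finite-time counterpart of the Graves–Lai program [17] and the constrained DEC [14]. Clipping tests for robustness is due to Huber [18], and acting on forecasts that pass decision-specific tests appears in [20]. The passage from sequences to trees parallels Littlestone's theory [21], whose halving argument we use in §D.4.

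## B Proof of Lemma 1

A plan chooses $p_t$ separately for each value of $M_{1:t}$. Hence the left side of (4) equals the maximum of $\mathbb E[I-C/R]$ over plans.

**(a)** Suppose a decoy has strength $R'>R$. Under the given plan, every scenario in its support has $I\ge2$ and $C/R'\le1$. This contradicts (4). Note that the plan is only used on the support of the decoy.

**(b)** Let $R_0=\mathsf V+1$. Take a finite set of scenarios with gain at least $R_0$. Every distribution on this set violates (4) at $R_0$. By the minimax theorem, some plan satisfies

$$I\ge1+C/R_0\tag{7}$$

on the whole set. Plans form a compact product of simplices, and each constraint (7) is closed. So one plan $p$ satisfies (7) on every scenario with gain at least $R_0$.

*Bounding the cost.* Let $C_t$ be the cost of $p$ through round $t$. Let $p'$ follow $p_t$ with probability $R_0/(R_0+C_t)$ and play greedily otherwise. Its cost is

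$$\sum_t\frac{R_0(C_t-C_{t-1})}{R_0+C_t}\le R_0\ln(1+T).$$

These probabilities are nonincreasing in $t$. By (7), $p'$ therefore has evidence at least $1$ whenever the gain is at least $R_0$.

*Amplifying the evidence.* Let $k=4\beta$, and select each round independently with probability $1/k$. Define $\bar p_t$ as the expected value of $p'$ applied to the selected earlier models followed by $M_t$. The cost and evidence of $\bar p$ on a scenario are $k$ times the expected cost and evidence of $p'$ on the selected sub-scenario. In particular, the cost is at most $kR_0\ln(1+T)$.

Suppose the evidence of $\bar p$ is below $\beta$. By Markov's inequality, with probability above $3/4$ the sub-scenario has evidence below $1$, and hence gain below $R_0$. Its gain has mean $\Gamma/k$ and variance at most $T/k$. By Chebyshev's inequality, that gain is at least $\Gamma/k-2\sqrt{T/k}$ with probability at least $3/4$. Hence $\Gamma\le kR_0+2\sqrt{kT}$. $\square$

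## C Proof of Theorem 2

Let $W=\mathsf R+U$, and fix a learner $\mathcal A$ with worst-case expected regret at most $W$. We build a plan from $\mathcal A$.

### C.1 What the Attacker Can Hide

**Lemma 8** *For all $P,Q$, there is a distribution $\tilde P$ with*

$$\mathrm{TV}(P,\tilde P)\le2D(P,Q)/b,\qquad\sum_o\sqrt{\tilde P(o)Q(o)}\ge1-8D(P,Q).$$

*Proof.* Write $D=D(P,Q)$ and $E=\{o:|P(o)-Q(o)|>2b(P(o)+Q(o))\}$. The maximization in (2) is pointwise. A point of $E$ contributes at least $b|P-Q|/2$. Any other point contributes $(P-Q)^2/(4(P+Q))\ge(\sqrt P-\sqrt Q)^2/4$.

Let the measure $\nu$ equal $Q$ on $E$ and $P$ elsewhere. Then $\|\nu-P\|_1\le2D/b$ and $\|\sqrt\nu-\sqrt Q\|_2^2\le4D$.

Let $\tilde P$ be the normalization of $\nu$, or any distribution if $\nu=0$. It is a nearest distribution to $\nu$ in both metrics. The triangle inequality gives $\|\tilde P-P\|_1\le4D/b$ and $\|\sqrt{\tilde P}-\sqrt Q\|_2^2\le16D$, as required. $\square$

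**Lemma 9** *Fix a scenario, $y>0$ and $0<\varepsilon\le1/8$. Run $\mathcal A$ on the apparent sequence without an attacker. Let $E$ be the event that some $u\le n$ satisfies*

$$\sum_{t\le u}D_t(x_t)\le\varepsilon\quad\text{and}\quad\sum_{t\le u}\big(r_{M'_t}(\pi)-r_{M'_t}(x_t)\big)\ge y.$$

*Then $\mathbb P(E)\le2W/y+36\varepsilon$.*

*Proof.* Call round $u$ *active* if $\sum_{t\le u}D_t(x_t)\le\varepsilon$. This is known once $x_u$ is chosen. Define a second law $\tilde{\mathbb P}$ on histories. In active rounds, it draws the observation from the distribution that Lemma 8 gives for $P=M'_t(x_t)$ and $Q=M_t(x_t)$. In other rounds, it uses $M_t(x_t)$.

The active divergences sum to at most $\varepsilon$ on every path. Backward induction, using $(1-8a)(1-8a')\ge1-8(a+a')$, shows that $\sum\sqrt{\mathbb P\tilde{\mathbb P}}\ge1-8\varepsilon$. Thus $\|\sqrt{\mathbb P}-\sqrt{\tilde{\mathbb P}}\|_2^2\le16\varepsilon$, and

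$$\mathbb P(E)\le2\tilde{\mathbb P}(E)+32\varepsilon.$$

When the adversary plays the true sequence, an attacker can produce the active part of $\tilde{\mathbb P}$ by maximal coupling. This requires at most $2\varepsilon(\Phi+1)$ replacements in expectation. The budget is therefore insufficient with probability at most $2\varepsilon$.

The event $E$ depends only on the active part, and it implies regret at least $y$. So $\tilde{\mathbb P}(E)\le W/y+2\varepsilon$. $\square$

### C.2 From a Learner to a Plan

Set

$$J=\lceil\log_2T\rceil+1,\qquad H=512JW,\qquad\varepsilon=\frac1{144J},\qquad k=\frac8\varepsilon,\qquad k_j=2^jk.$$

Given the apparent sequence, run a simulation in epochs $j=0,\dots,J-1$. In epoch $j$, select each round independently with probability $1/k_j$. Run a fresh copy of $\mathcal A$ on the selected rounds, with observations drawn from the apparent models. End the epoch when the gaps $\Delta_{M_t}(x_t)$ of this copy sum to at least $H$. After the last epoch, select no rounds.

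The plan gives action $x$ the mass

$$k\cdot\mathbb P(\text{round }t\text{ is selected and }x_t=x).$$

These masses total at most one, and the remainder goes to a greedy action. The plan depends only on $M_{1:t}$. Its cost is at most $kJ(H+1)$.

Fix a scenario with evidence below $2$. Write $\gamma_t=r_{M'_t}(\pi)-r^*_{M_t}$ and $\Gamma_u=\sum_{t\le u}\gamma_t$. We exclude three kinds of events in the simulation of rounds $1,\dots,n$.

1. The sum of $D_t(x_t)$ over all selected rounds exceeds $\varepsilon$. Its mean is below $2/k$, so this has probability at most $1/4$.
2. In some epoch, the event of Lemma 9 occurs with $y=H/32$. Condition on the past and on all the selection coins of the epoch, and imagine the copy continuing to round $n$. It then faces a fixed scenario. The probability is at most $64W/H+36\varepsilon=3/(8J)$ per epoch.
3. In some epoch, a partial sum of $(\mathbf 1\{t\text{ selected}\}-1/k_j)\gamma_t$ exceeds $H/32$ in absolute value. By Kolmogorov's inequality, this has probability at most $1024T/H^2\le1/(256J)$ per epoch.

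These probabilities sum to less than one, so some run avoids all the events. Fix such a run. In a selected round,

$$\gamma_t=\big[r_{M'_t}(\pi)-r_{M'_t}(x_t)\big]+\big[r_{M'_t}(x_t)-r_{M_t}(x_t)\big]-\Delta_{M_t}(x_t).$$

Within an epoch, the first brackets have partial sums at most $H/32$. By (3), the second brackets have partial sums at most $3U\le H/16$.

Suppose epoch $j$ starts after round $u_0$, and its copy has total gap $G$ at a round $u\le n$ of the epoch. Then

$$\Gamma_u-\Gamma_{u_0}\le k_j(H/8-G).$$

A completed epoch therefore contributes at most $-7k_jH/8$. This outweighs the at most $k_{j+1}H/8=k_jH/4$ contributed by any part of the next epoch. For the last epoch, it outweighs the at most $T$ contributed by all later rounds.

Hence $\Gamma_n\le kH/8$. We have built a $(kJ(H+1),2)$-plan, and Lemma 1(a) gives $\mathsf V=O(J^3W)$. $\square$

## D Proof of Theorem 3

### D.1 The Problem

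Let $\ell=\lceil\log_2T\rceil$, and order the *words* $\mathcal W=\{0,1,\dots,T\}^\ell$ lexicographically. A reward vector is indexed by a pair $(c,h)$, with a *current* word $c\in\mathcal W$ and a *hidden* word $h\in\mathcal W\cup\{\bot\}$. The learner sees neither. There are three kinds of arms.

- The *safe arm* always pays $0.5$.
- The *word arm* $w\in\mathcal W$ pays $0$ if $h\ne w$, pays $0.5$ if $h=w\ne c$, and pays $0.52$ if $h=w=c$.
- The *probe* $(Q,S)$ pays $0$ if $c\in Q$ and $h\notin S$, and pays $0.5$ otherwise.

There is one probe for each *admissible* pair of intervals $Q,S\subseteq\mathcal W$, where $S$ may be empty. A pair is admissible if $Q\cap S=\emptyset$ and some letter $v$ has this property: for all $c\in Q$ and $w\in S$, at the first position where they differ, either $c$ has a nonzero letter or $w$ has the letter $v$.

Shrinking $S$ preserves admissibility. The number of arms is $O(|\mathcal W|^4)=T^{O(\log T)}$. For each model $M$, we fix a distribution of $(c,h)$ that induces it, and denote this distribution by $M$ as well.

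### D.2 The Lower Bound

Let $\Phi\ge1$, and choose $k$ with $2^k\le\sqrt{T/\Phi}<2^{k+1}$. Use $2^k$ stages of length $\tau=\lfloor T/2^k\rfloor\ge\Phi$, indexed in lexicographic order by $\sigma\in\{0,1\}^k$. Leftover rounds repeat the last stage.

For each binary string $z$ of length below $k$, draw $v_z$ independently and uniformly from $\{1,\dots,T\}$. The current word $c(\sigma)$ of stage $\sigma$ has $i$-th letter $0$ if $\sigma_i=0$, and $v_{\sigma_{<i}}$ if $\sigma_i=1$. It is padded with zeros. These words are distinct.

In the *null* environment, $h=\bot$ throughout and there is no attack. In environment $\sigma^*$, we have $h=c(\sigma^*)$ throughout, and the attacker reports the null reward while its budget lasts. Say that a pull *exposes* $\sigma^*$ if its true rewards in these two environments differ.

Consider a pull in stage $\sigma$ of the null environment. If its reward is $0.5$, it exposes nothing. Otherwise, take $\sigma^*>\sigma$, and let $i$ be the first position where the two strings differ. The words $c(\sigma)$ and $c(\sigma^*)$ first differ at $i$, with letters $0$ and $v_{\sigma_{<i}}$.

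This last letter is used only in later stages, so it is independent of the pull. A word arm or an admissible probe exposes $\sigma^*$ for at most one value of it. The expected number of $\sigma^*\ge\sigma$ exposed by the pull is thus at most $1+2^k/T\le2$.

Let $Z$ count the zero rewards in the null environment, where the regret is $Z/2$. If $\mathbb EZ\ge2^k\Phi/8$, the expected regret is $\Omega(\sqrt{T\Phi})$.

Otherwise, some $\sigma^*$ is exposed at most $\Phi/4$ times in expectation by the end of its stage. With probability at least $1/2$, it is exposed at most $\Phi/2$ times. On this event, the run in environment $\sigma^*$ coincides with the null run through that stage. The learner then misses the reward $0.52$ in at least $\tau/2$ rounds. The arm $c(\sigma^*)$ is optimal in every round, so the expected regret is at least $\tau/200=\Omega(\sqrt{T\Phi})$.

### D.3 One Apparent Sequence Is Easy to Check

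**Lemma 10** *There is $A=O(\ell^3)$ with the following property. Let $\tau\le T$, let $M_{1:\tau}$ be any sequence, and put $U_\tau=\sqrt\tau+\Phi+1$. There are distributions $p_1,\dots,p_\tau$ with cost at most $AU_\tau$, under which every scenario that has a prefix of $M_{1:\tau}$ as its apparent sequence and has evidence below $2$ has gain at most $AU_\tau$.*

*Proof.* We use (3) with $U_\tau$ in place of $U$.

*Rounds with $r^*_{M_t}>0.5$.* Here the greedy arm is a word $w^*$, and we play it. If another arm has true mean above $0.5$, it is a word $w$ with $M'_t(h=w)>25/26$. In that case $r_{M'_t}(w^*)<0.02$. So the gain of every arm in this round is at most $|r_{M'_t}(w^*)-r_{M_t}(w^*)|$. By (3), these rounds contribute at most $4U_\tau$ to the gain, at no cost.

Delete these rounds and renumber the rest. The safe arm is now always greedy, and only word arms can have positive gain. Put

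$$G_t(x)=\sum_{u\le t}\big(0.5-r_{M_u}(x)\big),\qquad G'_t(x)=\sum_{u\le t}\big(0.5-r_{M'_u}(x)\big),\qquad\mu_t(Q)=\sum_{u\le t}M_u(c\in Q).$$

*Watching a list of arms.* We will choose a list of at most $36\ell^2$ arms. Let $L_0=144\ell^2U_\tau$. Play each listed arm $x$ with probability $4U_\tau/(L_0+G_t(x))$, and the safe arm otherwise. The cost is at most $L_0\ln(1+T)$.

Evidence below $2$ implies $\sum_{t\le n}D_t(x)\le(L_0+G_n(x))/(2U_\tau)$ for each listed $x$. By (3),

$$|G'_n(x)-G_n(x)|\le G_n(x)/2+L_0.\tag{8}$$

In particular, listed arms have gain at most $L_0$.

*Choosing the list.* Repeat the following for each level $L\in\{1,2,4,\dots,2^{\ell+1}\}$. Let $t(Q)$ be the first time at which $\mu_t(Q)\ge L$, or $\infty$ if there is none.

Suppose $(Q,S)$ is admissible and $\mu_t(Q)\ge L/2$. To *cover $S$ from $Q$ at time $t$*, take a median of the measure $w\mapsto\sum_{u\le t}M_u(c\in Q,h=w)$ on $S$. Let $S^-$ and $S^+$ be the parts of $S$ strictly below and above it. List the median word and the probes $(Q,S^-)$ and $(Q,S^+)$. Both probes have $G_t\ge\mu_t(Q)/4\ge L/8$. If $S$ is empty, do nothing.

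Now walk down the tree of prefixes from the root. At a prefix $z$, write $[a,a']$ for the interval of words that extend $z$ by a letter between $a$ and $a'$. Let $Q_0=[0,0]$ and $Q_+=[1,T]$. List the probes $(Q_0,\emptyset)$ and $(Q_+,\emptyset)$.

If $t(Q_+)=\infty$, move to $z0$. Otherwise, let $v\ge1$ be a median of the next letter under $\mu_{t(Q_+)}$ restricted to $Q_+$, and proceed as follows.

- At time $t(Q_+)$, cover $[0,v-1]$ from $[v,T]$, and cover $[v+1,T]$ from $[1,v]$.
- If $t(Q_0)<t(Q_+)$, also cover $[v,v]$ from $Q_0$ at time $t(Q_0)$, and move to $z0$. Otherwise, move to $zv$.

All these pairs are admissible. Finally, list the word at which the walk ends. Each level lists at most $11\ell+1$ arms, so the total is at most $36\ell^2$.

*Unlisted words.* At each level, an unlisted word $w$ leaves the walk at some prefix. Let $Q\in\{Q_0,Q_+\}$ be the interval there that contains $w$. By construction, if $t(Q)$ is finite, then $w$ is covered at a time no later than $t(Q)$. So at time $n$, one of the following holds:

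(i) $w\in Q$ for a listed probe $(Q,\emptyset)$ with $\mu_n(Q)<L$;

(ii) $w\in S$ for a listed probe $(Q',S)$ with $G_n\ge L/8$.

Statement (i) holds at the top level. Let $L$ be the lowest level at which it holds. Applying (8) to $(Q,\emptyset)$ gives

$$\sum_{t\le n}M'_t(c=w)\le2G'_n(Q,\emptyset)\le1.5L+2L_0.$$

If $L>1$, then (ii) holds at level $L/2$. That probe pays zero only when $h\ne w$, so (8) gives

$$\tfrac12\sum_{t\le n}M'_t(h\ne w)\ge G'_n(Q',S)\ge L/32-L_0.$$

The resulting bound is trivial if $L=1$. Since $r_{M'}(w)-0.5\le0.02\,M'(c=w)-\frac12M'(h\ne w)$, the gain of $w$ is at most

$$0.02\,(1.5L+2L_0)-L/32+L_0\le2L_0.\qquad\square$$

### D.4 Completing the Proof

**Part (b).** Extend the $s$ sequences to length $T$. After seeing the current apparent model, predict the rest by repeatedly taking the most common next model among the sequences still consistent with the prediction. Follow Lemma 10 for this predicted sequence, starting at the current round. Restart whenever the apparent model differs from the prediction.

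Each restart at least halves the number of consistent sequences, so there are at most $1+\log_2s$ segments. If the total evidence is below $2$, so is the evidence in each segment. Costs and gains add over segments. The proof of Lemma 1(a) then bounds the strength by $(1+\log_2s)AU$.

**Upper bounds in part (a).** Let $\theta=\sqrt{(\Phi+1)/T}$. We may assume $\theta\le1\le A$. Let $D^0$ be the divergence (2) for budget zero. Scaling $g$ by $b$ shows that $D\ge bD^0$.

Fix $M$. Apply Lemma 10 with budget zero to $\tau$ copies of $M$, and average the resulting distributions into $q_\tau$. Then $\Delta_M(q_\tau)\le2A/\sqrt\tau$. Moreover, whenever $\gamma:=r_{M'}(\pi)-r_M^*$ exceeds $2A/\sqrt\tau$, we have $\mathbb E_{x\sim q_\tau}D^0(M'(x),M(x))\ge2/\tau$.

Let $p$ give weight $\theta\sqrt\tau/2$ to $q_\tau$ for each $\tau=4^j\le\theta^{-2}$, and the remaining weight to a greedy arm. Then $\Delta_M(p)\le2A\ell\theta$.

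If $\gamma>4A\theta$, some such $\tau$ has $\sqrt\tau\in(2A/\gamma,4A/\gamma]$, which gives $\mathbb E_pD^0\ge\theta\gamma/(4A)$. Hence, in every case,

$$\gamma\le4A\theta+\frac{4A(\Phi+1)}{\theta}\,\mathbb E_pD.$$

Using this distribution in every round gives an $\big(O(A\ell\sqrt{T(\Phi+1)}),2\big)$-plan. Lemma 1(a) and Theorem 4, with $\log N=O(\log^2T)$, give both upper bounds. $\square$

## E Proof of Lemma 7

Let $Z_t$ be the total wealth after round $t$, and let $\phi_t$ be the number of corruptions so far. By (6), an update with the clean observation multiplies the expected total wealth by at most $1+1/T$. A corruption multiplies it by at most a further $e^{2b}$. Hence $Z_te^{-2b\phi_t}(1+1/T)^{-t}$ is a nonnegative supermartingale.

By Ville's inequality, with probability $1-1/T$ we have $Z_t\le4e^3NT^2$ for all $t$. Write $g_t=g^{M_t}_{t,i}$ and $p_t=p^{M_t}$. Every test and every $n$ then satisfy

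$$\sum_{t\le n}\big(g_t(x_t,\tilde o_t)-\mathbb E_{p_t,M_t}[g_t+g_t^2]\big)\le3+\ln(4NT^2).$$

Since $e^{-g}\le1-g+g^2$, the exponential of the next sum is also a supermartingale. By Ville's inequality and a union bound over tests, with probability $1-1/T$ every test and every $n$ satisfy

$$\sum_{t\le n}\big(\mathbb E_{p_t,M_t^\circ}[g_t-g_t^2]-g_t(x_t,o_t)\big)\le\ln(4NT^2).$$

Finally, $\sum_{t\le n}\big(g_t(x_t,o_t)-g_t(x_t,\tilde o_t)\big)\le2b\Phi\le2$. Adding the three inequalities gives the bound $5+2\ln(4NT^2)\le B/4$. $\square$

## F Proof of Corollary 6

A model is a distribution of a context $c$ and a vector $y\in\{0,1\}^K$. An action is a map $x$ from contexts to arms, and it reveals $(c,y_{x(c)})$.

**The plan.** Let $\mu_t(c)$ be the probability of $c$ under $M_t$, and let $\Delta_t(c,k)$ be the conditional gap of arm $k$. Put

$$G_t(\pi)=\sum_{u\le t}\Delta_{M_u}(\pi),\qquad G_t(c,k)=\min_{\pi:\pi(c)=k}G_t(\pi),\qquad L_0=64\sqrt{KT}+32d_\Pi(\Phi+1),$$

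where an empty minimum is infinite. In context $c$, give arm $k$ the probability

$$\frac1{2K+\sqrt{KT}\,\Delta_t(c,k)}+\frac{16(\Phi+1)}{L_0+G_t(c,k)},$$

and give the remainder to a best arm. Call the resulting distribution $q_t(c,\cdot)$. It is valid because the arms recommended in one context form a ladder, so there are at most $d_\Pi$ of them. The first term is inverse gap weighting [24], and costs at most $\sqrt{KT}$ in total.

**Cost of the second term.** Fix $L\ge1$, and consider the triples $(t,c,k)$ with $G_t(c,k)\le L$. For each, fix an expert $\pi$ attaining the minimum. Mark the triples independently with probabilities $\mu_t(c)\Delta_t(c,k)/(2L)$.

Keep a marked triple if no other marked triple has the form $(u,c',\pi(c'))$ with $u\le t$. By a union bound, a marked triple is kept with probability at least $1/2$. The kept triples, in order of time, form a ladder. Hence the sum of $\mu_t(c)\Delta_t(c,k)$ over these triples is at most $4Ld_\Pi$. Summing over dyadic values of $L\ge L_0$ bounds the cost by $O(d_\Pi\Phi\log T)$.

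**Gain.** If $|g|\le b/4$, using $g+4g^2$ in (2) gives $\mathbb E_Pg-\mathbb E_Qg\le D(P,Q)+8\mathbb E_Qg^2$. For a scenario with evidence below $2$, let $G=G_n(\pi)$ and $\eta=4/(L_0+G)$. Apply the inequality to

$$g=\frac{\eta\,y_{x(c)}\mathbf 1\{x(c)=\pi(c)\}}{q_t(c,\pi(c))}\le\frac b4.$$

Averaging over $x$ and summing over rounds gives

$$\Gamma\le-G+2/\eta+8\eta\big(2KT+G\sqrt{KT}\big)\le L_0.$$

Lemma 1(a) and Theorem 4 now give the upper bound.

**Lower bound.** Assume $d_\Pi\ge2$ and take a longest ladder. Use $m=\min\{d_\Pi-1,\lfloor\sqrt{T/\Phi}\rfloor\}$ stages of length $\tau=\lfloor T/m\rfloor\ge\Phi$. In stage $i$, the context is $c_i$, arm $k_i$ pays zero, and every other arm pays a fair coin. The last expert of the ladder avoids all these zero arms.

If the learner pulls the zero arms at least $m\Phi/4$ times in expectation, its regret is $\Omega(m\Phi)$. Otherwise, in some stage $i$ it pulls $k_i$ at most $\Phi/2$ times with probability at least $1/2$. Let $k_i$ pay one in that stage, with the attacker reporting zero while its budget lasts. On the same event, the regret against $\pi_i$ at the end of the stage is at least $\tau/4$. In both cases, the expected regret is $\Omega(\min\{(d_\Pi-1)\Phi,\sqrt{T\Phi}\})$. $\square$
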